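# Covering Numbers of Gaussian Kernels on the Ball, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sup-norm log-covering numbers of the Gaussian reproducing kernel Hilbert space on a Euclidean ball by an explicit formula. The upper and lower bounds differ by an absolute factor, which depends on neither the dimension, the kernel width, the radius of the ball, nor the accuracy. We obtain a formula of the same kind for the maximum information gain, and we identify the high-dimensional behavior of the best constants in two bounds of Steinwart and Fischer.

**Keywords.** Gaussian kernels, covering numbers, information gain

## 1 Introduction

Error bounds for learning with Gaussian kernels involve three parameters that rarely stay fixed: the dimension, the kernel width, and the accuracy to which the hypothesis class is discretized. One therefore needs the size of this class as a function of all three. Let
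$$k_\sigma(x,x'):=\exp(-\sigma^2|x-x'|^2),\qquad x,x'\in B,$$
where $B\subseteq\mathbb R^d$ is the closed Euclidean unit ball. Let $H$ be the reproducing kernel Hilbert space (RKHS) of $k_\sigma$, with closed unit ball $B_H$. For $E\subseteq\ell_\infty(B)$, let $\mathcal N(E,\varepsilon)$ be the least number of closed sup-norm balls of radius $\varepsilon$ that cover $E$. We study
$$\mathcal H(\varepsilon):=\log\mathcal N(B_H,\varepsilon).$$
A ball of radius $r$ is handled by replacing $\sigma$ with $r\sigma$.

Zhou [21] bounded these quantities by a multiple of $\log^{d+1}(1/\varepsilon)$, and van der Vaart and van Zanten [20] obtained such a bound with a factor of order $\sigma^d$. Kühn [9] found the exact order in $\varepsilon$ for fixed $d$ and $\sigma$. Steinwart and Fischer [16, Theorem 2.1] made his upper bound explicit:
$$\mathcal H(\varepsilon)\le\binom{2e(1+\sigma^2)+d}{d}e^{-d}\,\frac{\log^{d+1}(4/\varepsilon)}{(\log\log(4/\varepsilon))^d},\qquad0<\varepsilon\le1.\tag{1}$$
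They also gave a variant whose constant grows like $\sigma^d$, and a bound that is polynomial in $1/\varepsilon$.

Later, Takhanov [18] derived spectral entropy bounds and applied them to Gaussian kernels on cubes, and Jordão and Gonzalez [5] estimated asymptotic constants on spheres. For the related maximum information gain, the order at fixed $d$ and $\sigma$ was determined by Janz, Akhavan, and Tsybakov [4]; see also Iwazaki [3]. To our knowledge, no known upper and lower bounds on the ball stay within a bounded ratio when all the parameters vary.

We prove such bounds. Our formula is built from the eigenvalues of $k_\sigma$ on the sphere and two elementary quantities. The first counts how many concentric spheres near the boundary carry essentially independent values of a function in $H$. The second is the price of passing from a mean square norm to the supremum norm.

Section 2 states the results and compares them with the literature. Section 3 contains the proofs.

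## 2 Main Results

The first subsection presents the two-sided bounds. The second applies them to the constants studied in [16].

### 2.1 Two-Sided Bounds

We write $f\lesssim g$ if $f\le Cg$ with an *absolute* constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Any dependence on a parameter is shown by a subscript.

For $\ell\ge0$ put $P_\ell:=\binom{\ell+d-1}{d-1}$, with $P_{-1}=P_{-2}=0$, and
$$N_\ell:=P_\ell-P_{\ell-2},\qquad\lambda_\ell:=\Gamma(d/2)\,\sigma^{2-d}e^{-2\sigma^2}I_{\ell+d/2-1}(2\sigma^2),$$
where $I_\nu$ is the modified Bessel function. The $\lambda_\ell$ are the eigenvalues of $k_\sigma$ for the uniform distribution on the unit sphere, and the $N_\ell$ are their multiplicities [10]. For $\tau>0$ define
$$G(\tau):=\sum_{\ell\ge0}N_\ell\log(1+\tau\lambda_\ell),\qquad y(\tau):=1+\frac{\log(1+\tau\lambda_0)}d,$$
$$m(\tau):=1+\frac{y(\tau)}{\log\bigl(1+d\sqrt{y(\tau)}/\sigma\bigr)},\qquad F(\tau):=m(\tau)\,G(\tau).$$

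**2.1 Theorem.** *For $d\ge1$, $\sigma>0$, and $0<\varepsilon\le\frac13\min\{1,\sigma\}$ put*
$$\kappa:=\sigma+\frac{\log(1/\varepsilon)}{\log(2+d/\sigma)},\qquad\Lambda:=d\log\bigl(2+\min\{d,\kappa\}\bigr)+\log(1+\sigma^d\varepsilon^2).$$
*Then*
$$\mathcal H(\varepsilon)\asymp F\Bigl(\frac{\Lambda}{(1+\sigma/d)\,\varepsilon^2}\Bigr).$$

In this range, therefore, no bound can improve on ours by more than an absolute factor. Some restriction on $\varepsilon$ is necessary. For $\varepsilon\ge3\sigma$ constant functions suffice as centers, so that $\mathcal N(B_H,\varepsilon)\le\lceil2/\varepsilon\rceil$ in every dimension. We have not evaluated our constants, and the proof makes them large. Thus (1) remains useful for numerical purposes.

Two special cases illustrate the gain over (1). The proof shows that
$$d\log(\sigma/\varepsilon)\lesssim\mathcal H(\varepsilon)\lesssim\Lambda\varepsilon^{-2}\lesssim d\log(\sigma/\varepsilon)\,\varepsilon^{-2}.\tag{2}$$
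At fixed accuracy the growth in $\sigma$ is thus $d\log\sigma$, whereas the bounds of [16, 20] grow at least like $\sigma^d$. Moreover, for fixed $\sigma,a>0$ and all large $d$,
$$\mathcal H(\varepsilon)\asymp_{\sigma,a}d\,\varepsilon^{-2},\qquad d^{-a}\le\varepsilon\le\tfrac13\min\{1,\sigma\}.\tag{3}$$

Both terms of $\Lambda$ have familiar relatives. The number $\kappa$ plays the role of a polynomial degree, and $d\log\kappa$ also occurs in bounds for the spectral norm of random tensors of order $\kappa$ [19]. The second term resembles the logarithm in Schütt's formula [13] for the entropy numbers of $\ell_2^N\to\ell_\infty^N$.

The function $F$ has a meaning of its own. Write $\psi_x:=k_\sigma(x,\cdot)$ and $T_\mu:=\int\psi_x\otimes\psi_x\,d\mu(x)$, and define the maximum information gain by
$$\mathcal I(t):=\sup_\mu\log\det(1+tT_\mu),$$
where $\mu$ ranges over the Borel probability measures on $B$.

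**2.2 Theorem.** *For all $d\ge1$, $\sigma>0$, $t>0$, and all integers $n\ge1$,*
$$\mathcal I(t)\asymp F\Bigl(\frac t{1+\sigma/d}\Bigr)\qquad\text{and}\qquad\max_{x_1,\dots,x_n\in B}\log\det\bigl(\delta_{ij}+k_\sigma(x_i,x_j)\bigr)_{i,j}\asymp\mathcal I(n).$$

In contrast to the matching bounds of [4], the constants do not depend on the dimension or the width.

### 2.2 Optimal Constants

Let $C^*_{d,\sigma}$ be the smallest number that can replace $\binom{2e(1+\sigma^2)+d}{d}e^{-d}$ in (1). For fixed $\sigma$, the latter is of order $d^{2e(1+\sigma^2)}e^{-d}$. The correct power of $d$ is one.

**2.3 Theorem.** *For every $\sigma\ge1$ there is a $d_\sigma$ such that, for all $d\ge d_\sigma$,*
$$C^*_{d,\sigma}\asymp d\log(2+\sigma)\,e^{-d}.$$

Next, let $C^*_{d,\sigma,p}:=\sup_{0<\varepsilon\le1}\varepsilon^p\mathcal H(\varepsilon)$ be the best constant in the polynomial bound. Theorem 2.3 and Lemma 3.8 of [16] give $\log C^*_{d,\sigma,p}=O(d\log\log d/\log d)$. We determine the asymptotics exactly.

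**2.4 Theorem.** *For all $\sigma>0$ and $0<p<2$,*
$$\lim_{d\to\infty}\frac{\log C^*_{d,\sigma,p}}{d^{1-p/2}}=(2\sigma^2)^{p/2}.$$

## 3 Proofs

We first fix notation and recall some standard facts. Put
$$s:=2\sigma^2,\qquad b:=1+\sigma/d,\qquad\tau_\varepsilon:=\frac\Lambda{b\varepsilon^2},\qquad\Lambda_0:=d\log(2+\min\{d,\kappa\}).$$
We omit the argument $\tau$ when it is clear. The function $\chi(y,w):=1+y/\log(1+\sqrt y/w)$, for $y\ge1$ and $w>0$, increases in both variables. For $A,A'\ge1$ it satisfies
$$\chi(Ay,A'w)\le AA'\chi(y,w),\qquad1+w\sqrt y\le\chi(y,w)\le(2+w)y.\tag{4}$$
Since $m=\chi(y,\sigma/d)$, we have $b\le m\le2by\le be^y$. Also, $F$ is increasing.

For the following facts on special functions, see [12, Chapters 10 and 18]. We regard $\lambda_\ell$ as a function of $s$. Then
$$\lambda_\ell(s)=\frac{e^{-s}s^\ell\,\Psi_\ell(s^2)}{d(d+2)\cdots(d+2\ell-2)},\qquad\Psi_\ell(z):=\sum_{j\ge0}\frac{(z/4)^j}{j!\,(\ell+d/2)_j}.\tag{5}$$
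The product formula for Bessel functions shows that $\Psi_\ell$ is log-concave on $[0,\infty)$. The derivative of $s\mapsto\log\Psi_\ell(s^2)$ is $\varrho_\ell:=\lambda_{\ell+1}/\lambda_\ell$. The bounds of Amos [1] state that
$$\operatorname{arsinh}\frac{2\ell+d-1}{2s}\le\log\frac1{\varrho_\ell}\le\operatorname{arsinh}\frac{2\ell+d}{2s}.\tag{6}$$
In the one case of negative order, $d=1$ and $\ell=0$, this follows directly from $\varrho_0=\tanh s$. By (6), the sequence $(\lambda_\ell)$ is decreasing and log-concave.

Let $Y_\ell$ be the Gegenbauer polynomial of the unit sphere $S\subseteq\mathbb R^d$, normalized by $Y_\ell(1)=1$. Let $u$ be the first coordinate of a uniform point on $S$. Then $\mathbb EY_\ell(u)Y_{\ell'}(u)=\delta_{\ell\ell'}/N_\ell$ and
$$e^{-s(1-u)}=\sum_\ell\lambda_\ell N_\ell Y_\ell(u).\tag{7}$$
For $d=1$ only $\ell=0,1$ and $u=\pm1$ occur. In particular, $\pi_\ell:=N_\ell\lambda_\ell$ is a probability distribution. We write
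$$n_k:=\sum_{\ell\le k}N_\ell=P_k+P_{k-1},\qquad Q_k:=\sum_{\ell>k}\pi_\ell,\qquad k_*:=\min\{k:Q_k\le1/2\}.$$
Let $K=K(\tau)$ be the largest $\ell$ with $\tau\lambda_\ell>1$, with $K=-1$ if there is none. Put $K_+:=\max\{K,0\}$.

Finally, let $T,T'$ be positive trace class operators and let $\Pi$ be an orthogonal projection of rank at most $n$. Concavity of $\log\det$ and Fischer's determinant inequality give
$$\log\det(1+T+T')\le\log\det(1+T)+\operatorname{tr}\bigl((1+T)^{-1}T'\bigr),\tag{8}$$
$$\log\det(1+T)\le n\log(1+\operatorname{tr}T/n)+\operatorname{tr}\bigl((1-\Pi)T\bigr).\tag{9}$$

### 3.1 Auxiliary Results

We begin with the eigenvalues on the sphere.

**3.1 Lemma.** *For $d\ge1$ and $\ell\ge0$,*
$$-\min\{s,d/2\}\le\frac{s\lambda_\ell'(s)}{\lambda_\ell(s)}\le\frac{(\ell+d)^2}{s+\ell+d}.\tag{10}$$
*For $d\ge2$ the following also hold.*

*i) For $0\le\ell\le k$,*
$$\log\frac{\lambda_0}{\lambda_k}\gtrsim k\log\Bigl(1+\frac{k+d}s\Bigr),\qquad\log\frac{\lambda_\ell}{\lambda_{k+1}}\le2(k+1-\ell)\log\Bigl(1+\frac{k+d}s\Bigr).$$

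*ii) The ratios $Q_k/Q_{k-1}$ decrease in $k$, and $Q_{j+k+1}\le Q_jQ_k$.*

*iii) We have $\sigma\lesssim1+k_*$, $\;k_*^2\le2sd$, $\;\pi_1\le s$, and $\pi_\ell\ge e^{-s}\sigma^{2\ell}/\ell!$.*

*Proof.* By (5), $s\lambda_\ell'/\lambda_\ell=\ell-s+s\varrho_\ell$. Since $s\exp(-\operatorname{arsinh}(a/s))=\sqrt{s^2+a^2}-a$, (10) follows from (6). Summing (6) gives i).

The sequence $(N_\ell)$ has generating function $(1+z)(1-z)^{1-d}$. It is a convolution of log-concave sequences and hence log-concave. Therefore $(\pi_\ell)$ and its tails are log-concave, which gives ii).

Differentiating (7) at $u=1$ yields $\sum_\ell\pi_\ell\,\ell(\ell+d-2)=s(d-1)$. This implies $\pi_1\le s$ and, by Markov's inequality, $k_*^2\le2sd$. It also implies $s\le\sum_\ell\pi_\ell\ell^2$. By ii), the mass of $\{\ell\ge j(k_*+1)\}$ is at most $2^{-j}$, so this sum is $\lesssim(1+k_*)^2$. The last assertion follows from (5) and $N_\ell\ge\binom{\ell+d-2}\ell$. ∎

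Since $\lambda_0/\lambda_K<\tau\lambda_0$, part i) gives
$$K\log\bigl(1+(K+d)/s\bigr)\lesssim dy\qquad(d\ge2,\ K\ge0).\tag{11}$$
The next lemma shows that a factor $e^{O(y)}$ in the argument of $F$ is harmless.

**3.2 Lemma.** *For $\tau>0$ and $A\ge0$,*
$$y\,(n_K+\tau Q_K)\lesssim G,\qquad F(e^{Ay(\tau)}\tau)\lesssim_AF(\tau),\qquad F(\tau)\lesssim b\tau.$$

*Proof.* Let $D:=n_K+\tau Q_K=\sum_\ell N_\ell\min\{1,\tau\lambda_\ell\}$. Since $D\le G/\log2$, for the first assertion we may assume $L:=\log(\tau\lambda_0)\ge4d$.

Put $E_\ell:=\log(\lambda_0/\lambda_\ell)$ and $U(v):=\sum_\ell N_\ell(v-E_\ell)_+$. For $v>0$ let $k$ be the largest index with $E_k\le v$, so that the right derivative is $U'(v)=n_k$. If $k\ge1$, convexity gives $E_\ell\le\ell v/k$ for $\ell\le k$. Hence
$$U(v)\ge\frac vk\sum_{j<k}n_j\ge\frac vk\sum_{j<k}P_j=\frac vdP_k\ge\frac v{2d}U'(v).$$
The resulting inequality also holds for $k=0$. Thus $U(v)/v^{2d}$ decreases, and
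$$D=\int_0^\infty U'(L+v)e^{-v}dv\le\frac{2dU(L)}L\int_0^\infty e^{2dv/L-v}dv\le\frac{4dU(L)}L\lesssim\frac Gy.$$

It follows that $\tau G'(\tau)\le D\lesssim G/y$. Since $y$ increases, integration gives $G(e^{Ay}\tau)\lesssim_AG(\tau)$. Also $y(e^{Ay}\tau)\le(1+A)y(\tau)$, so (4) gives the second assertion.

For the third, write $\tau=e^{y(\tau')}\tau'$. Then $F(\tau)\lesssim F(\tau')\le be^{y(\tau')}\tau'=b\tau$. ∎

We next show that the degrees far below $K$ contribute little, even when they are weighted.

**3.3 Lemma.** *Let $d\ge2$ and $K\ge0$. Put $M:=K+d$, $K^-:=K-\lceil K/d\rceil$, and, for $\ell\le K$,*
$$j_\ell:=1+(K-\ell)d/M,\qquad J_\ell:=1+\log(n_K/n_\ell).$$
*Then $j_\ell\le2J_\ell$, $\;\sum_{\ell\le K}N_\ell J_\ell^3\le16n_K$, and*
$$\sum_{\ell\le K}N_\ell\,j_\ell^2\log(1+\tau\lambda_\ell)\lesssim\max_{k\in\{K^-,K\}}n_k\log(1+\tau\lambda_k)\le G.$$

*Proof.* For $\ell\le K$ we have $n_\ell/n_{\ell+1}\le(\ell+1)/(\ell+d)\le e^{-d/(2M)}$. Hence, for $\ell\le k\le K$,
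$$\frac{(k-\ell)d}{M}\le2\log\frac{n_k}{n_\ell},\qquad\sum_{\ell\le k}N_\ell\Bigl(1+\log\frac{n_k}{n_\ell}\Bigr)^3\le\int_0^{n_k}\Bigl(1+\log\frac{n_k}v\Bigr)^3dv=16n_k.\tag{12}$$
This proves the first two assertions.

For the last one, we may assume $K\ge1$. Put $w:=\lceil K/d\rceil$, so that $w\le M/d\le2w$. On $0\le\ell\le K$ the sequence $g_\ell:=\log(2\tau\lambda_\ell)\asymp\log(1+\tau\lambda_\ell)$ is positive and concave. For $\ell\le K^-$ it follows that $g_\ell\le g_{K^-}(K-\ell)/w$. Moreover,
$$j_\ell/2\le(K-\ell)/w\le1+4\log(n_{K^-}/n_\ell).$$
By (12), these $\ell$ contribute $\lesssim n_{K^-}g_{K^-}$.

If $w=1$, only $\ell=K$ remains. Otherwise $K>d$ and $n_K/n_{K^-}\le2\exp(wd/(K^-+1))\le2e^4$. The remaining $\ell$ then satisfy $j_\ell\le2$ and $g_\ell\le g_{K^-}$, so they also contribute $\lesssim n_{K^-}g_{K^-}$. ∎

Our last preparation relates $\kappa$ to the degree $K$.

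**3.4 Lemma.** *If $d\ge2$ and $\tau\le\tau_\varepsilon\le e^{Ay(\tau)}\tau$, then*
$$\Lambda_0\asymp_Ad\log\bigl(2+\min\{d,\sigma+K_+(\tau)\}\bigr).$$

*Proof.* If $\sigma\ge d^{1/4}$, both sides are of order $d\log(2+d)$. Otherwise
$$a:=\log(2+d/\sigma)\asymp\log(1+d/s)\gtrsim\log(2+d),$$
while $b\le2$ and $1\le\Lambda\lesssim d^2$. The hypothesis therefore gives $a+\log(1+\tau)\asymp_Aa+\log(1/\varepsilon)$. Using Lemma 3.1 i), $\lambda_0\ge e^{-s}$, and $\tau\lambda_{K_++1}\le1$, we find
$$K_+a\lesssim\log(1+\tau)\lesssim s+(K_++1)^2a.$$
Thus $K_+\lesssim1+\kappa\lesssim_A(1+\sigma+K_+)^2$. Together with $\sigma\le\kappa$, this proves the lemma. ∎

### 3.2 The Information Gain

For $r,r'\in[0,1]$ and $\xi,\xi'\in S$, formula (7) gives
$$k_\sigma(r\xi,r'\xi')=\sum_\ell R_\ell(r,r')N_\ell Y_\ell(\langle\xi,\xi'\rangle),\qquad R_\ell(r,r'):=e^{-s(r-r')^2/2}\lambda_\ell(srr').\tag{13}$$
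Let $c_j$ be the Taylor coefficients of $\Psi_\ell$. By (5), $R_\ell$ has a feature map $\Phi_\ell(r)$ equal to a constant times $r^\ell e^{-sr^2/2}(\sqrt{c_j}\,s^jr^{2j})_{j\ge0}$.

The map $\mu\mapsto T_\mu$ is continuous from the weak topology to the trace norm, so the supremum defining $\mathcal I(t)$ is attained. By concavity, it is attained at a rotation invariant measure. For such a measure, with radial marginal $\bar\mu$,
$$\log\det(1+tT_\mu)=\sum_\ell N_\ell\log\det\Bigl(1+t\int\Phi_\ell\otimes\Phi_\ell\,d\bar\mu\Bigr).\tag{14}$$

The first lemma will confine the degrees near $K$ to a thin layer at the boundary.

**3.5 Lemma.** *Let $d\ge2$, $K\ge0$, $M:=K+d$, and $v:=M/(16(s+M))$. If $0\le\ell\le K+1$, $\ell+d\ge M/2$, and $0\le s'\le s-(K+1-\ell)/v$, then*
$$Q_{\ell-1}(s')\le2Q_K(s).$$

*Proof.* We have $uY_k=a_kY_{k+1}+(1-a_k)Y_{k-1}$, where $a_0=1$ and $a_k=\frac{k+d-2}{2k+d-2}\ge\frac12$ for $k\ge1$. Moreover, $N_ka_k=N_{k+1}(1-a_{k+1})$. Differentiating $\lambda_k=\mathbb E[e^{-s(1-u)}Y_k(u)]$ in $s$ and telescoping gives
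$$Q_k'=a_k(1-\varrho_k)(Q_{k-1}-Q_k)\ge0.$$
By (6), on $(0,s]$ we have $1-\varrho_k\ge\frac{k+d}{4s+k+d}\ge2v$ for $k\ge\ell$. The functions $\tilde Q_k:=Q_{\max\{k,\ell-1\}}$ therefore satisfy $\tilde Q_k'\ge v(\tilde Q_{k-1}-\tilde Q_k)$ for all integers $k\le K$.

Let $X_a$ be Poisson with mean $a$. The last inequality shows that $w\mapsto\mathbb E\,\tilde Q_{K-X_{v(s-w)}}(w)$ increases on $[0,s]$. With $i:=K+1-\ell$ we obtain
$$Q_K(s)\ge\mathbb P(X_{v(s-s')}\ge i)\,Q_{\ell-1}(s').$$
The probability is at least $1/2$, because $v(s-s')\ge i$ and $X_i$ has median $i$. ∎

We now bound a single term of (14). As in [4], we split the kernel into a part of low rank and a small remainder. Put $\omega_\ell:=s^2/(s+\ell+d)$.

**3.6 Lemma.** *Let $0<h\le1$, and suppose that $\lambda_\ell(sr^2)\le\bar\lambda$ for $r\in[1-h,1]$. If $\Delta\ge\max\{1,\log(1+\tau\bar\lambda)\}$, then every probability measure $\bar\mu$ satisfies*
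$$\log\det\Bigl(1+b\tau\int_{[1-h,1]}\Phi_\ell\otimes\Phi_\ell\,d\bar\mu\Bigr)\lesssim\bigl(b+\chi(\Delta,h\sqrt{\omega_\ell})\bigr)\bigl(1+\log(1+\tau\bar\lambda)\bigr).$$

*Proof.* We drop the index $\ell$. Fix $r_0\in(0,1]$, and put $s_0:=sr_0^2$ and $g(z):=\Psi(s_0^2z)/\Psi(s_0^2)$. This is a probability generating function with mean $\alpha:=s_0\varrho(s_0)/2$.

We have $\varrho\le4\omega/s$ on $(0,s]$, by (6) or, for $d=1$ and $\ell=0$, by $\varrho=\tanh$. Hence $\alpha\le2\omega r_0^2$ and $g(0)\ge e^{-4\omega r_0^2}$. Consider the entire $\ell_2$-valued function
$$\Xi(z):=\Psi(s_0^2)^{-1/2}e^{-\alpha(z-1)}(\sqrt{c_j}\,s_0^jz^j)_{j\ge0},$$
and write $\zeta:=r_0(z-1)$. Log-concavity gives $g(v)\le e^{\alpha(v-1)}$ for $v\ge0$, so
$$\|\Xi(z)\|^2=e^{-2\alpha(\operatorname{Re}z-1)}g(|z|^2)\le e^{\alpha|z-1|^2}\le e^{2\omega|\zeta|^2}.$$
For $z\in[0,1]$ we also have $\|\Xi(z)\|^2\ge e^{-16\omega\zeta^2}$. For $z\ge1/2$ this follows from Jensen's inequality $g(z^2)\ge z^{2\alpha}$, and for $z\le1/2$ from the bound on $g(0)$.

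Put $\rho:=\sqrt{\Delta/\omega}$ and $h':=\min\{h,\rho/4\}$. For $r\ge0$ in $[r_0-h',r_0]$, the vector $\Phi(r)$ is a scalar multiple of $\Xi(r^2/r_0^2)$, and the corresponding $\zeta$ satisfies $|\zeta|\le2h'$. At these points $\|\Xi\|\ge e^{-2\Delta}$. Cauchy's estimate on $|\zeta|=\rho$ bounds the Taylor remainder after $n$ terms by $2e^\Delta(2h'/\rho)^n$. With $n:=\lceil5\Delta/\log(\rho/(2h'))\rceil$, the squared distance from $\Phi(r)$ to the span of the first $n$ Taylor coefficients is thus at most $e^{-\Delta}\|\Phi(r)\|^2$.

Cover $[1-h,1]$ by $\lceil h/h'\rceil$ such intervals. The sum of the resulting subspaces has dimension $\lesssim\chi(\Delta,h\sqrt\omega)$. This is immediate if $h\le\rho/4$. Otherwise the dimension is $\lesssim h\sqrt{\omega\Delta}$, and (4) applies. Now use (9), with the larger of $b$ and this dimension as the rank bound. The trace term is at most $b\tau\bar\lambda e^{-\Delta}\le b$. ∎

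For the lower bounds we place $\bar m:=\lfloor m(\tau)\rfloor$ spheres near the boundary, with radii
$$r_i:=1-\frac{i-1}{2d\bar m},\qquad i=1,\dots,\bar m.$$
For $d\ge2$ put $k_0:=\max\{K,k_*\}$ and $\bar k:=3k_0+8$. For $d=1$ put $\bar k:=0$.

**3.7 Lemma.** *There is an absolute constant $C_1$ such that, for $\ell\le\bar k$, all eigenvalues of $(R_\ell(r_i,r_j))_{i,j\le\bar m}$ are at least $e^{-C_1y}\lambda_\ell$.*

*Proof.* The case $\bar m=1$ is trivial, so let $m\ge2$. We first note that
$$(\ell+d)^2/(s+\ell+d)\lesssim dy.\tag{15}$$
This is clear if $d=1$ or $k_0\le d$. Otherwise it follows from (11) and $k_*^2\le2sd$. By (10) and (15), the diagonal entries are at least $e^{-Cy}\lambda_\ell$.

The $n:=2\bar m$ points $\pm r_i$ lie in $q\mathbb Z$, where $q:=1/(2d\bar m)$. Let $\delta(\omega)$ be the least eigenvalue of the Gram matrix of $e^{-\omega(x-x')^2/2}$ at these points. By the Schur product theorem, $\delta$ increases in $\omega$. We claim that
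$$\log\frac1{\delta(\omega)}\lesssim\min\Bigl\{1+\frac1{\omega q^2},\ n\log\Bigl(2+\frac1{\omega q^2n}\Bigr)\Bigr\}.\tag{16}$$

The first bound uses the Fourier argument familiar from [11]. We may assume $\omega q^2\le1$. The quadratic form equals $\mathbb E|\sum_xc_xe^{ixW}|^2$ with $W\sim N(0,\omega)$. Restricting to $|W|\le\pi/q$ and using Parseval's identity gives $\delta\ge e^{-\pi^2/(2\omega q^2)}$.

For the second bound, fix one of the points $x$ and put $p(z):=\prod_{x'\ne x}(1-z/(x'-x))=\sum_jp_jz^j$. The function $e^{-\omega z^2/2}p(z)$, translated by $x$, equals one at $x$ and vanishes at the other points. With $\rho:=\sqrt{n/\omega}$, its squared RKHS norm is
$$\sum_jp_j^2\frac{j!}{\omega^j}\le\max_{|z|=\rho}|p(z)|^2\le\prod_{i=1}^n\Bigl(1+\frac{2\rho}{iq}\Bigr)^2\le\Bigl(e+\frac{2e\rho}{qn}\Bigr)^{2n}.$$
This bounds every diagonal entry of the inverse Gram matrix. Taking the trace proves (16).

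For $d\ge2$, Poisson's integral gives, with a constant $c>0$,
$$R_\ell(r,r')=c\,(rr')^\ell e^{-s(r^2+r'^2)/2}\int_0^1\cosh(srr'v)(1-v^2)^{\ell+(d-3)/2}\,dv.$$
For $d=1$ the integral is replaced by $\cosh(srr')$. Testing the Gram matrix on even vectors shows that
$$\bigl(\cosh(\omega r_ir_j)\bigr)_{i,j}\succeq\tfrac12\delta(\omega)\operatorname{diag}\bigl(\cosh(\omega r_i^2)\bigr).$$

Put $v_0:=s/(32(s+\ell+d))$. For $r=r'\ge1/2$ and $v\le v_0$, the integrand $f$ satisfies
$$f(v+v_0)/f(v)\ge\tfrac12e^{sv_0/4-8(\ell+d)v_0^2}\ge\tfrac12.$$
So $[v_0,1]$ carries at least a third of each diagonal entry. Consequently $(R_\ell(r_i,r_j))$ dominates $\delta(\omega)/6$ times its diagonal, where now $\omega:=sv_0$. This conclusion also holds for $d=1$.

It remains to show that $\log(1/\delta(\omega))\lesssim y$. Let $X:=d^2y/\sigma^2$. By (15), $(s+\ell+d)/s\lesssim1+X$, and hence
$$\frac1{\omega q^2}\lesssim\frac{m^2X(1+X)}y,\qquad\text{while}\qquad m\le\frac{2y}{\log(1+\sqrt X)}.$$
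If $X\le1$, the first bound in (16) is $\lesssim y$. If $X>1$, the second is $\lesssim m\log(2+X)\lesssim y$. ∎

*Proof of Theorem 2.2.* **Upper bound.** We show that $\mathcal I(b\tau)\lesssim F(\tau)$. If $Q_K\ge1/2$, then $\mathcal I(b\tau)\le b\tau\lesssim bG\le F$.

So assume $Q_K<1/2$. Then $K\ge0$ and $n_K\lambda_0\ge1/2$, whence $\tau\le2n_Ke^{dy}$. For $d=1$, apply Lemma 3.6 to both terms of (14) with $h=1$, $\bar\lambda=1\le2\lambda_0$, and $\Delta=y$. This gives $\mathcal I(b\tau)\lesssim my\lesssim F$.

Now let $d\ge2$, and use the notation of Lemma 3.3. Call $\ell\le K$ *near* if $j_\ell\le d/64$, and *far* otherwise. Near degrees satisfy $\ell+d\ge M/2$. Put
$$h_\ell:=\min\Bigl\{1,\frac{16j_\ell(s+M)}{sd}\Bigr\}\ \text{ for near }\ell,\qquad h_\ell:=1\ \text{ for far }\ell.$$
For fixed $r$, the degrees with $\ell>K$ or $r<1-h_\ell$ form a set $\{\ell\ge\ell_0\}$. Since $K+1-\ell\le j_\ell M/d$, Lemma 3.5 gives
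$$\sum_{\ell\ge\ell_0}N_\ell\|\Phi_\ell(r)\|^2=Q_{\ell_0-1}(sr^2)\le2Q_K.$$
By (8) and (14),
$$\mathcal I(b\tau)\le2b\tau Q_K+\sum_{\ell\le K}N_\ell\gamma_\ell,\tag{17}$$
where $\gamma_\ell$ is the left-hand side in Lemma 3.6 with $h=h_\ell$.

Let $\ell$ be far, so that $J_\ell\gtrsim d$. At every width, the eigenvalues decrease and sum to one when counted with multiplicity. We may therefore take $\bar\lambda=1/n_\ell$. Then $\log(1+\tau\bar\lambda)\lesssim J_\ell y$ and $\sqrt{\omega_\ell}\lesssim J_\ell\sigma/d$. Lemma 3.6 and (4) give
$$\gamma_\ell\lesssim J_\ell^3\,my.\tag{18}$$

Let $\ell$ be near, and let $\bar\lambda$ be the maximum of $\lambda_\ell(sr^2)$ on $[1-h_\ell,1]$. Put $z:=M/s$ and
$$y_0:=1+\frac Kd\log(1+z),\qquad\Delta_0:=y_0+\log(1+z),\qquad w_0^2:=\min\Bigl\{\frac{s^2}{s+M},\frac{s+M}{d^2}\Bigr\}.$$
Then $y_0\lesssim y$ by (11), and $h_\ell\sqrt{\omega_\ell}\lesssim j_\ell w_0$. We claim that
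$$\log(\bar\lambda/\lambda_\ell)\lesssim j_\ell y_0,\qquad\chi(\Delta_0,w_0)\lesssim m.\tag{19}$$

If $z\le1$, then $h_\ell\le32j_\ell/d\le1/2$, and (10) gives $\log(\bar\lambda/\lambda_\ell)\le2dh_\ell\lesssim j_\ell$. Moreover $\Delta_0\le2y_0$ and $w_0\le2\sigma/d$, so (19) holds.

If $z>1$, then (10) gives $\log(\bar\lambda/\lambda_\ell)\le2sh_\ell\lesssim j_\ell M/d\lesssim j_\ell y_0$. Furthermore,
$$\Delta_0/w_0^2\gtrsim\max\{z^2/d,\,d\}\ge\sqrt{dz},\qquad d^2y_0/\sigma^2\le2dz(1+z)\le(2dz)^2.$$
Hence $\chi(\Delta_0,w_0)\lesssim1+y_0/\log(1+dz)\lesssim\chi(y_0,\sigma/d)\lesssim m$. This proves (19).

Lemma 3.1 i) and $\tau\lambda_{K+1}\le1$ give $\log(\tau\lambda_\ell)\le2j_\ell\Delta_0$. By (19), Lemma 3.6 applies with $\Delta=Cj_\ell\Delta_0$ and yields
$$\gamma_\ell\lesssim j_\ell^2\,m\bigl(\log(1+\tau\lambda_\ell)+j_\ell y\bigr).$$
Insert this and (18) into (17). Lemmas 3.3 and 3.2 give
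$$\mathcal I(b\tau)\lesssim b\tau Q_K+mG+my\,n_K\lesssim F(\tau).$$

**Lower bound.** Choose $\tau$ with $t/b=e^{(C_1+1)y(\tau)}\tau$, and let $\bar\mu$ be uniform on $r_1,\dots,r_{\bar m}$. By (14), Lemma 3.7, and $\bar m\le be^y$,
$$\mathcal I(t)\ge\bar m\sum_{\ell\le\bar k}N_\ell\log(1+\tau\lambda_\ell).$$
The sum is $\gtrsim G$. This is clear for $d=1$. For $d\ge2$, Lemma 3.1 ii) gives $Q_{\bar k}\le Q_{k_0}/2$. The omitted terms thus total at most $\tau\sum_{k_0<\ell\le\bar k}\pi_\ell$, and $\tau\lambda_\ell\le1$ in this range. Lemma 3.2 now gives $\mathcal I(t)\gtrsim F(\tau)\gtrsim F(t/b)$.

**Finite designs.** The maximum over $n$ points is at most $\mathcal I(n)$. For the converse we choose the points greedily, as in [14]. Put $A_i:=1+\sum_{j\le i}\psi_{x_j}\otimes\psi_{x_j}$, and let $x_{i+1}$ attain $v_i:=\max_x\langle\psi_x,A_i^{-1}\psi_x\rangle\le1$. The $v_i$ decrease, so
$$\log\det A_n=\sum_{i<n}\log(1+v_i)\ge nv_n\log2.$$
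By (8), $\mathcal I(n)\le\sup_\mu\log\det(A_n+nT_\mu)\le\log\det A_n+nv_n\le3\log\det A_n$. ∎

### 3.3 The Upper Bound for the Covering Numbers

We cover $B_H$ by translates of a smaller ellipsoid, and then cover that ellipsoid by sup-norm balls. The second step needs two lemmas.

**3.8 Lemma.** *Let $E$ be the unit ball of an RKHS on $B$ with a feature map satisfying $\|\Phi(x)\|\le\eta$ and $\|\Phi(x)-\Phi(x')\|\le\eta\beta|x-x'|$. Then, for all real $n,\varepsilon>0$,*
$$\log\mathcal N(E,\varepsilon)\lesssim n+\frac{\eta^2}{\varepsilon^2}\Bigl(d+\log\Bigl(1+\frac{(1+2\beta)^d}n\Bigr)\Bigr).$$

*Proof.* Let $W$ be the continuous centered Gaussian process with this RKHS. Cover $B$ by $M_0\le(1+2\beta)^d$ balls of radius $1/\beta$. On each ball, the Sudakov–Fernique inequality gives $\mathbb E\sup W\le\eta\sqrt d$. By Gaussian concentration, $\sup|W|$ exceeds $r:=\eta(\sqrt d+v)$ there with probability at most $2e^{-v^2/2}$.

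Take $v^2:=2\log(4+M_0/n)$. Symmetric convex events are positively correlated under a centered Gaussian measure [15]. Hence
$$\mathbb P(\|W\|_\infty\le r)\ge(1-2e^{-v^2/2})^{M_0}\ge e^{-4n}.$$
The assertion follows from the inequality of Kuelbs and Li [8],
$$\log\mathcal N(E,\varepsilon)\le2r^2/\varepsilon^2-\log\mathbb P(\|W\|_\infty\le r).\qquad∎$$

**3.9 Lemma.** *If $f\in B_H$ and $\|f\|_\infty\le\eta$, then $|\nabla f|\lesssim(1+\sigma)k_\eta^2\,\eta$ on $B$, where*
$$k_\eta:=2+\Bigl\lceil\frac{\log_+(1/\eta)}{\log(4/\min\{1,\sigma\})}\Bigr\rceil.$$

*Proof.* Expanding $f$ in the standard orthonormal basis of $H$ shows that it has an entire extension with $|f(z)|\le e^{2\sigma^2|\operatorname{Im}z|^2}$.

Let $x\in B$, and let $v$ be a unit vector with $\langle x,v\rangle\le-|x|/2$. Then $x+[0,1]v\subseteq B$. Let $p$ be the Taylor polynomial of $\zeta\mapsto f(x+\zeta v)$ of degree $k_\eta-1$, and put $h:=\min\{1,1/\sigma\}$. Cauchy's estimate on $|\zeta|=4/\sigma$ gives
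$$|p|\lesssim\eta+(h\sigma/4)^{k_\eta}\le2\eta\qquad\text{on }[0,h].$$
Markov's polynomial inequality now yields $|\partial_vf(x)|=|p'(0)|\lesssim k_\eta^2\eta/h$.

For $x\ne0$, the admissible directions include $-x/|x|$ and $-x/(2|x|)\pm\frac{\sqrt3}2w$ for every unit vector $w\perp x$. For $x=0$ all directions are admissible. This bounds the gradient. ∎

*Proof of the upper bound in Theorem 2.1.* Let $\tau:=\tau_\varepsilon$ and $t:=by\tau=y\Lambda/\varepsilon^2$. By Theorem 2.2 and Lemma 3.2, $\mathcal I(t)\le CF$ with an absolute $C\ge1$. Let $\mu$ attain $\mathcal I(t)$, and put
$$A:=1+tT_\mu,\qquad E:=\{f\in H:\langle f,Af\rangle\le1\}\subseteq B_H,\qquad\eta^2:=CF/t.$$

Let $a_1,\dots,a_n$ be the eigenvalues of $A$ that exceed $2$. By comparing volumes, the unit ball of the span of their eigenvectors is covered by $\prod_i3\sqrt{a_i}\le e^{3\mathcal I(t)}$ translates of $E$. The unit ball of the orthogonal complement lies in $\sqrt2E$. Hence $B_H$ is covered by $e^{3\mathcal I(t)}$ translates of $3E$, and
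$$\mathcal H(\varepsilon)\le3CF+\log\mathcal N(E,\varepsilon/3).$$

Following Kiefer and Wolfowitz [7], we differentiate at the maximizer $\mu$ in the direction $\delta_x-\mu$. This gives
$$\|A^{-1/2}\psi_x\|^2\le\operatorname{tr}(T_\mu A^{-1})\le\mathcal I(t)/t\le\eta^2,\qquad x\in B.$$
Thus $\|f\|_\infty\le\eta$ for all $f\in E$. By Lemma 3.9, we may apply Lemma 3.8 with $\Phi(x)=A^{-1/2}\psi_x$ and $\beta\asymp(1+\sigma)k_\eta^2$.

To bound $k_\eta$, note that $\eta^2\ge G/(y\tau)$. Since $G/\tau\ge1/(1+\tau\lambda_0)\ge e^{-dy}$, we have $k_\eta\lesssim dy$. For $d\ge2$ we also have $G/\tau\ge\pi_{K+1}/2$, and Lemma 3.1 iii) gives $k_\eta\lesssim y(2+\sigma+K_+)^2$. Together with Lemma 3.4, these bounds show $d\log k_\eta\lesssim y\Lambda_0$ for all $d\ge1$.

Moreover, $F\ge bG\gtrsim\varepsilon^{-2}e^{-dy}$. Therefore
$$d+\log\bigl(1+(1+2\beta)^d/F\bigr)\lesssim d\log k_\eta+dy+\log(1+\sigma^d\varepsilon^2)\lesssim y\Lambda.$$
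Lemma 3.8 with $n=F$ gives $\log\mathcal N(E,\varepsilon/3)\lesssim F+\eta^2t\lesssim F$. ∎

### 3.4 The Lower Bound for the Covering Numbers

We start with an elementary estimate.

**3.10 Lemma.** *For $0<\varepsilon\le\frac13\min\{1,\sigma\}$ we have $\mathcal H(\varepsilon)\ge\log(1/\varepsilon)$ and $\mathcal H(\varepsilon)\gtrsim d\log(\sigma/\varepsilon)\gtrsim\Lambda$.*

*Proof.* Evaluation at one point gives the first bound. The last inequality follows from $\kappa\le\sigma+1+2\log(\sigma/\varepsilon)$.

For $d=1$, the functions $\psi_x$ with $x$ on a grid of spacing $2/\sigma$ are more than $2/3$ apart. Hence $\mathcal H\ge\log\sigma$, which completes this case.

For $d\ge2$ put $\varepsilon_*:=(e^{-s}\sinh s)^{1/2}\ge0.7\min\{1,\sigma\}$. The functions $f_\xi:=(\psi_\xi-\psi_{-\xi})/(2\varepsilon_*)$, $\xi\in S$, lie in $B_H$. They satisfy $f_\xi(\xi')=\varepsilon_*\sinh(sv)/\sinh s$, where $v=\langle\xi,\xi'\rangle$.

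Let $\gamma:=2\varepsilon/\varepsilon_*\le20/21$. If $\|f_\xi-f_{\xi'}\|_\infty\le2\varepsilon$, then $v>0$ and
$$1-\gamma\le\sinh(sv)/\sinh s\le\min\{v,e^{-s(1-v)}\}.$$
It follows that $1-v^2\le\min\{1-21^{-2},C\varepsilon/\sigma\}$. Since $u^2$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ distribution, which is dominated by $\mathrm{Beta}(1,\frac{d-1}2)$,
$$\mathbb P(|u|\ge v)\le(1-v^2)^{(d-1)/2}.\tag{20}$$
Thus each $\varepsilon$-ball contains $f_\xi$ only for a set of $\xi$ of measure at most $e^{-cd\log(\sigma/\varepsilon)}$. ∎

To obtain the factor $\Lambda$ we use random sums of localized functions, whose locations can be partly recovered from a uniform approximation. The construction is inspired by sparse superposition codes [6].

**3.11 Lemma.** *Let $\nu$ be a probability measure on a closed set $X\subseteq B$, and let $x\mapsto\phi_x\in H$ be continuous on $X$. Let $\theta\ge1$ and $n\ge200\theta$. Suppose that, for all $x'\in X$,*
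$$\phi_{x'}(x')=1,\qquad\|\phi_{x'}\|_H^2\le V,\qquad\int\cosh\bigl(\theta\phi_x(x')\bigr)\,d\nu(x)\le1+\frac{\theta^2}n.$$
*Then*
$$n\log\Bigl(1+\frac\theta{nV\varepsilon^2}\Bigr)\lesssim\mathcal H(\varepsilon)+\theta.$$

*Proof.* Let $q\ge0$ and $J\ge1$ be integers with $q\le n/(200\theta)$ and $q4^J\le1/(200V\varepsilon^2)$. Take independent points $x_{ji}\sim\nu$ and independent uniform signs $\epsilon_{ji}$. Put
$$f_j:=a_j\sum_{i=1}^q\epsilon_{ji}\phi_{x_{ji}},\qquad a_j:=16\varepsilon2^j,\qquad f:=\sum_{j=0}^{J-1}f_j.$$
Then $\mathbb E\|f\|_H^2\le1/2$, so $\Omega:=\{f\in B_H\}$ has probability at least $1/2$.

Choose a $2\varepsilon$-net inside $B_H$ with at most $e^{\mathcal H(\varepsilon)}$ elements. On $\Omega$, let $\hat f$ be the first element within distance $2\varepsilon$ of $f$. Off $\Omega$, let $\hat f$ be an extra symbol. Write $U_{ji}:=(x_{ji},\epsilon_{ji})$, and let $W_j$ consist of $\hat f$ and all $U_{j'i}$ with $j'>j$. Independence and the chain rule for mutual information give
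$$\mathcal H(\varepsilon)+\log2\ge\sum_{j,i}\mathrm{MI}(U_{ji};W_j).\tag{21}$$

Fix $j$ and $i$. Put $g:=a_j^{-1}(\hat f-\sum_{j'>j}f_{j'})$ on $\Omega$, and $g:=0$ off $\Omega$. This is a function of $W_j$. With $h:=a_j^{-1}\sum_{j'\le j}f_{j'}$, we have $|g-h|\le1/8$ on $\Omega$ and $|g|\le|h|+1/8$ everywhere.

By the power series of $\cosh$, the hypothesis remains true when $\theta$ is decreased. It also implies $\int\phi_x(x')^2d\nu(x)\le2/n$. Hence, for $x'\in X$,
$$\mathbb E\cosh(\theta g(x'))\le\exp\Bigl(\frac\theta8+\frac{4q\theta^2}{3n}\Bigr),\qquad\mathbb E\bigl(\epsilon_{ji}h(x_{ji})-1\bigr)^2\le\frac{8q}{3n}\le\frac1{75}.$$
The second estimate gives $\mathbb E[\epsilon_{ji}g(x_{ji})]\ge7/16-75^{-1/2}$.

The Donsker–Varadhan inequality [2] states that $\mathrm{MI}(U;W)\ge\mathbb E\varphi(U,W)-\log\mathbb Ee^{\varphi(U',W)}$, where $U'$ is a copy of $U$ independent of $W$. With $\varphi=\theta\epsilon g(x)$ it yields
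$$\mathrm{MI}(U_{ji};W_j)\ge\theta\Bigl(\frac7{16}-\frac1{\sqrt{75}}-\frac18-\frac1{150}\Bigr)\ge\frac\theta6.$$
So (21) gives $\mathcal H(\varepsilon)+\log2\ge Jq\theta/6$.

Finally, let $\beta:=\theta/(nV\varepsilon^2)$. If $\beta\ge4$, take $q=\lfloor n/(200\theta)\rfloor$ and $J=\lfloor\log_4\beta\rfloor$. Otherwise take $q=\lfloor\beta n/(800\theta)\rfloor$ and $J=1$. ∎

Our localized functions are built from the polynomials
$$Z_k:=\frac1{P_k}\sum_{\ell\le k,\ \ell\equiv k\ (\mathrm{mod}\ 2)}N_\ell Y_\ell=\frac{C_k^{(d/2)}}{C_k^{(d/2)}(1)},$$
where $C_k^{(d/2)}$ is the ultraspherical polynomial. We call $Z_2$ a *peak of order $2$*. For $k\ge3$, a *peak of order $k$* is a convex combination of $Z_k,\dots,Z_{3k}$.

**3.12 Lemma.** *There are absolute constants $c_2>0$ and $C_2\ge1$ with the following property. If $d\ge2$, $\phi$ is a peak of order $k\ge2$, and $0<\theta\le\max\{1,c_2d\log(1+\min\{k,d\})\}$, then*
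$$\mathbb E\cosh(\theta\phi(u))\le1+C_2\theta^2\,\mathbb E\phi(u)^2.$$

*Proof.* We have $|\phi|\le1$, and $\cosh v\le1+v^2$ for $|v|\le2$. So we may assume $\theta>2$. By taking $c_2$ small, we may then assume that $d$ exceeds any given absolute constant.

For $k=2$ we have $Z_2=((d+2)u^2-1)/(d+1)$. The moments of $\sqrt d\,u$ are dominated by those of a standard Gaussian, so $\mathbb E\cosh(dZ_2/8)\lesssim1$. For $\theta\le d/8$, the power series gives $\mathbb E\cosh(\theta Z_2)-1\lesssim\theta^2/d^2$. Since $\mathbb EZ_2^2=1/P_2$, this case is complete.

Let $k\ge3$ and $\rho:=Z_k'(1)=k(k+d)/(d+1)\ge k$. Let $z_i$ be the positive zeros of $Z_k$. For $\max_iz_i\le u\le1$, Bernoulli's inequality gives
$$\frac{u^2-z_i^2}{1-z_i^2}\le u^{2/(1-z_i^2)}.$$
Multiplying these factors, and the factor $u$ if $k$ is odd, gives $Z_k(u)\le u^\rho$.

Between the extreme zeros, $|Z_k|$ is bounded by its largest value at a critical point. By the Szegő–Szász theorem ([17], [12, §18.14(iii)]), this value decreases with $k$. For $Z_3=((d+4)u^3-3u)/(d+1)$ it is at most $2d^{-3/2}$. Since $\rho$ increases with $k$, we conclude that
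$$\theta|\phi(u)|\le\theta|u|^\rho+2\theta d^{-3/2}\le\theta|u|^\rho+1.$$

Split the expectation according to whether $\theta|\phi|\le2$. By (20),
$$\mathbb E\cosh(\theta\phi)\le1+\theta^2\mathbb E\phi^2+e^2\sum_{1\le j\le\theta}e^{j-g_j},\qquad g_j:=-\frac{d-1}2\log\bigl(1-(j/\theta)^{2/\rho}\bigr).$$
Since $\phi(1)=1$, the Cauchy–Schwarz inequality gives $\mathbb E\phi^2\ge1/n_{3k}$. It therefore suffices to prove $g_j\ge j+\log n_{3k}$.

If $k\ge d^{1/4}$, use $1-(j/\theta)^{2/\rho}\le2\log\theta/\rho$ and $n_{3k}\le(C(k+d)/d)^{d-1}$. For large $d$ they give
$$g_j-\log n_{3k}\ge\frac{d-1}2\log\frac{c\,kd}{(k+d)\log\theta}\ge\frac{d\log d}{10}\ge\theta\ge j.$$

If $k<d^{1/4}$, then $\log n_{3k}\lesssim d^{1/4}\log d$. For large $d$ we thus have $g_j\ge\frac{d-1}2\theta^{-2/3}\ge2\log n_{3k}$. Expanding the logarithm also gives, for small $c_2$,
$$g_j\ge\frac{d-1}2\cdot\frac j\theta\sum_{1\le i\le\rho/2}\frac1i\ge2j.$$
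Averaging the two estimates finishes the proof. ∎

*Proof of the lower bound in Theorem 2.1.* **Step 1: very large $\sigma$.** Suppose that $\log(\sigma^d\varepsilon^2)\ge10d\log(2+d)$. Put $\theta:=\frac14\log(\sigma^d\varepsilon^2)\asymp\Lambda$, and let $\nu$ be uniform on $B$. Then
$$\int\bigl(\cosh(\theta\psi_x(x'))-1\bigr)d\nu(x)\le e^\theta\int\psi_x(x')^2d\nu(x)\le e^\theta d^{d/2}\sigma^{-d}\le\frac{\theta\varepsilon^2}{200}.$$
Apply Lemma 3.11 with $\phi_x=\psi_x$, $V=1$, and $n=200\theta/\varepsilon^2$. With Lemmas 3.10 and 3.2, it gives
$$\mathcal H(\varepsilon)\gtrsim\Lambda/\varepsilon^2=b\tau_\varepsilon\gtrsim F(\tau_\varepsilon).$$

**Step 2: peaks on concentric spheres.** In the remaining case, $\Lambda\asymp\Lambda_0$. Choose $\tau$ with $\tau_\varepsilon=e^{(C_1+1)y(\tau)}\tau$. All quantities below refer to this $\tau$. By Lemma 3.2, it suffices to prove $\mathcal H(\varepsilon)\gtrsim mG$.

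Let $0\le a_\ell\le\lambda_\ell$ for $\ell\le\bar k$, and put
$$a:=\max_\ell a_\ell,\qquad\Sigma:=\sum_\ell a_\ell N_\ell,\qquad\phi:=\Sigma^{-1}\sum_\ell a_\ell N_\ell Y_\ell.$$
Assume $\Sigma\ge aP_2>0$. If $d\ge2$, assume also that $\phi$ is a peak of order at least $k_0/4$. We claim that
$$\mathcal H(\varepsilon)\gtrsim m\,\frac\Sigma a\log(1+\tau a).\tag{22}$$

Put $\theta:=\max\{1,c\Lambda\}$ with a small absolute $c$. By Lemma 3.4 and $\sigma\lesssim1+k_*$, this value is admissible in Lemma 3.12. For $d=1$ we have $\phi=1$ and $\theta=1$, and the conclusion of that lemma is trivial. Note also that $\mathbb E\phi^2\le a/\Sigma$.

By Lemma 3.7, the RKHS of $R_\ell$ contains functions $g_{\ell,i}$ with $g_{\ell,i}(r_j)=\delta_{ij}$ and squared norm at most $e^{C_1y}/\lambda_\ell$. Let $X:=\bigcup_ir_iS$, and let $\nu$ be the average of the uniform distributions on these spheres. For $x=r_i\xi$ define
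$$\phi_x(r\xi'):=\Sigma^{-1}\sum_\ell a_\ell\,g_{\ell,i}(r)\,N_\ell Y_\ell(\langle\xi,\xi'\rangle).$$
This function equals $\phi(\langle\xi,\xi'\rangle)$ on $r_iS$ and vanishes on the other spheres. By (13),
$$\|\phi_x\|_H^2\le\Sigma^{-2}\sum_\ell a_\ell^2N_\ell\,e^{C_1y}/\lambda_\ell\le e^{C_1y}/\Sigma=:V.$$
The moment condition of Lemma 3.11 holds with $n:=\bar m\Sigma/(C_2a)$. Since $\bar m\le be^y$, we have $\theta/(nV\varepsilon^2)\gtrsim\tau a$.

If $n\ge200\theta$, Lemmas 3.11 and 3.10 prove (22). Otherwise $d^2\lesssim n<200\theta\lesssim d\log(2+d)$, so $d$, $\Lambda$, and $n$ are bounded by absolute constants. Then (22) follows from $\mathcal H(\varepsilon)\ge\log(1/\varepsilon)$.

**Step 3: choice of the peaks.** For $d=1$, take $a_0=\lambda_0$. Then (22) gives $\mathcal H(\varepsilon)\gtrsim m\log(1+\tau\lambda_0)\ge mG/2$.

Let $d\ge2$. Take $a_\ell=\lambda_k$ for those $\ell\le k$ with $\ell\equiv k\pmod2$, and $a_\ell=0$ otherwise. Then $\phi=Z_k$, and
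$$\mathcal H(\varepsilon)\gtrsim m\,n_k\log(1+\tau\lambda_k),\qquad\max\{2,k_0/4\}\le k\le\bar k.\tag{23}$$

Suppose first that $k_0\ge8$, and put $k:=\max\{K,k_*-1\}$. Let $a_\ell:=\min\{\lambda_\ell,\lambda_{k+1}\}$ for $\ell\le2k+2$, and $a_\ell:=0$ otherwise. Then
$$\phi=\Sigma^{-1}\sum_{j=k}^{2k+2}(a_j-a_{j+2})P_jZ_j$$
is a peak of order $k$. Moreover $\Sigma\ge an_{k+1}$ and $\tau a\le1$. By Lemma 3.1 ii), $Q_{2k+2}\le Q_kQ_{k+1}\le Q_k/2$, so $\Sigma\ge Q_k/2$. Hence (22) gives
$$\mathcal H(\varepsilon)\gtrsim m\tau Q_k.$$
If $K<k_*$, then $Q_k>1/2$, and $G\le\tau$ finishes the argument. Otherwise $k=K=k_0$, and Lemma 3.3 gives
$$G\lesssim\tau Q_K+\max_{j\in\{K^-,K\}}n_j\log(1+\tau\lambda_j).$$
Since $K^-\ge\lfloor K/2\rfloor$, the last term is controlled by (23).

Suppose finally that $k_0\le7$. Lemmas 3.1 and 3.4 give $\sigma\lesssim1$, $\Lambda\lesssim d$, and $\tau\lesssim d/\varepsilon^2$. From $\tau\lambda_8\le1$ and Lemma 3.1 i) we obtain $y\lesssim\log(2+d/\sigma)$, and hence $m\lesssim1$.

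Since $Q_7\le1/2$, Lemma 3.1 ii) gives $Q_8\le2^{-1/8}Q_7$. Thus $Q_7\lesssim\pi_8$, and
$$G\lesssim\max_{k\le8}N_k\log(1+\tau\lambda_k).$$
The terms with $2\le k\le8$ are controlled by (23). Because $\lambda_1\le s/d$, those with $k=0,1$ are $\lesssim\log(1/\varepsilon)+d\log(\sigma/\varepsilon)$. Lemma 3.10 completes the proof. ∎

The estimates (2) follow from Theorem 2.1 and Lemmas 3.2 and 3.10. In the situation of (3) we have $\Lambda\asymp_{\sigma,a}d$, and Lemma 3.4 shows that $K(\tau_\varepsilon)$ stays bounded for large $d$. Hence $F(\tau_\varepsilon)\ge b\tau_\varepsilon\pi_{K+1}/2\gtrsim_{\sigma,a}\Lambda/\varepsilon^2$ by Lemma 3.1 iii). Together with (2), this proves (3).

### 3.5 Optimal Constants

*Proof of Theorem 2.3.* Write $L:=\log(4/\varepsilon)$ and $\beta:=L/(e\log L)\ge1$. Then
$$e^dC^*_{d,\sigma}=\sup_{0<\varepsilon\le1}\frac{\mathcal H(\varepsilon)}{L\beta^d}.$$
The lower bound follows from (2) at $L=e$, where $\varepsilon<1/3$ and $\beta=1$.

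For $L\le d$, (2) and the monotonicity of $\mathcal H$ give $\mathcal H(\varepsilon)\lesssim d\log(2+\sigma)Le^{2L}$. Here $e^{2L}\lesssim\beta^d$, because $\beta\ge e^2$ for $L\ge100$.

For $L>d$ we use [16, Lemma 3.3]. It states that $\mathcal H(\varepsilon)\le\binom{x+d}dL$ with $x=2L/W(L/(e\sigma^2))$, where $W$ is Lambert's function. If $d_\sigma$ is large enough, then $x\le3e\beta$ and $\beta\ge d/(e\log d)$. Therefore
$$\binom{x+d}d\le\bigl(e+3e^2\beta/d\bigr)^d\le\beta^d.\qquad∎$$

*Proof of Theorem 2.4.* Put $q:=p/2$ and $U:=d(s/d)^q$. Then $\log d=o(U)$ and $U=o(d)$. By monotonicity, restricting $\varepsilon$ to the range of Theorem 2.1 changes $C^*_{d,\sigma,p}$ by a factor bounded independently of $d$. In this range, $\varepsilon^{-2}\le\tau_\varepsilon\le d^2\varepsilon^{-2}$ for large $d$.

Let $q':=q-1/d$ and $z:=(s/(d-1))^{q'}$. For large $d$ and $\tau\ge1$ we have $m\le4y\lesssim\tau^{1/d}$. Moreover $\log(1+v)\le v^{q'}/q'$, and $\lambda_\ell\le(s/(d-1))^\ell$ by (6). Thus
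$$F(\tau)\lesssim_p\tau^q\sum_\ell P_\ell z^\ell=\tau^q(1-z)^{-d}=\tau^qe^{(1+o(1))U}.$$
By Theorem 2.1, this proves the upper bound.

For the lower bound, take $\ell:=\lfloor U\rfloor$ and $\varepsilon^2:=\lambda_\ell$. Then $\tau_\varepsilon\lambda_\ell\ge1$, so Theorem 2.1, (5), and Stirling's formula give
$$\varepsilon^p\mathcal H(\varepsilon)\gtrsim N_\ell\lambda_\ell^q\ge\frac{(d-1)^\ell}{\ell!}\,e^{-s}\Bigl(\frac s{d+2\ell}\Bigr)^{q\ell}=e^{(1+o(1))U}.\qquad∎$$
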